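# A short proof of a corrected Hölder estimate for approximate solutions of vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anh, Nguyen, and Tam stated a Hölder estimate for the approximate solution sets of concave–convex parametric vector equilibrium problems with Hölder data and bounded convex constraint sets. We show that the statement is false as printed. We then give a short proof of the same estimate, with the same exponents, when any one of three conditions is added: the constraint set is fixed; the bifunction is Hölder in its first variable with the same exponent as in its second; or the constraint sets contain a common ball. In the last two cases the exponent in the second variable is assumed to be at most one. Approximate solvability of the scalarized problems is needed only at the reference parameter.

**Key words:** Hölder continuity, approximate solutions, vector equilibrium problems, linear scalarization, error bounds

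## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [4] cover optimization problems and variational inequalities, so their stability theorems apply to both. Exact solution sets may jump under small perturbations, whereas approximate solution sets of convex problems behave much better. Attouch and Wets [3] proved Lipschitz stability of approximate minimizers. Scalar equilibrium problems were treated by Anh, Khanh, and Tam [1] and by Li, Li, and Chen [7], and vector problems in [2, 6, 9]. This note concerns the main result of Anh, Nguyen, and Tam [2, Theorem 3.2]. It asserts that the approximate solution set of a weak vector equilibrium problem is Lipschitz in the tolerance and Hölder in the parameters, as long as the tolerance stays away from zero.

That theorem cannot be proved as printed. Its proof moves an approximate solution from one constraint set to another without checking that the point remains feasible, and Examples 3.4 and 3.5 show that the conclusion can fail. We therefore prove its full conclusion under one added hypothesis, condition (v) below, which offers three alternatives. The first is the case in which the inclusion used in [2] is valid. The other two allow the constraint set to move, and one of them asks nothing more of the bifunction.

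The argument of [2] varies the three parameters separately and lowers the tolerance before perturbing the data. Since the lowered tolerance must stay nonnegative, it distinguishes small from large perturbations and subdivides segments in both parameter spaces. It then uses a finite covering of a weak* compact set of scalarizing functionals. We take the opposite order: perturb all the data at once, let the tolerance rise, and restore it by one convex combination. This treats small and large perturbations alike, so no subdivision is needed. The constants do not depend on the functional, so no covering is needed either.

The tools are classical. Taking a convex combination with a strictly feasible point is Robinson's error bound argument [8], and it also appears in Step 1 of the proof of [2, Theorem 3.1]. For approximate minimizers, Cotrina, Flores, Salas, and Svensson [5, Section 5.1] combine such an error bound with the choice of a nearby feasible point, as we do. Linear scalarization is used as in [2]. What this note adds is the shorter arrangement, the correction, and the counterexamples. Our comparison of proofs is with [2]; the full texts of [1, 6, 7, 9] were not available to us. The only outside result used is the Hahn–Banach separation theorem.

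Section 2 sets up the problem and its scalarization. Section 3 contains the main theorem, followed by the counterexamples. Section 4 treats vector optimization problems and vector variational inequalities.

## 2. Preliminaries

We keep the notation of [2]. Let $X,\Lambda,M$ and $Y\ne\{0\}$ be real normed spaces. We write $B(x,r)$ for a closed ball and
$$H(S,T)=\max\Big\{\sup_{x\in S}d(x,T),\ \sup_{x\in T}d(x,S)\Big\}$$
for the Hausdorff distance. Let $C\subset Y$ be a pointed closed convex cone, and fix $e\in\operatorname{int}C$. Let $A\subseteq X$, let $K:\Lambda\rightrightarrows A$ have nonempty bounded convex values, and let $f:A\times A\times M\to Y$. The problem with parameter $p=(\lambda,\mu)$ is

**(WEP):** find $x\in K(\lambda)$ with $f(x,y,\mu)\notin-\operatorname{int}C$ for every $y\in K(\lambda)$.

Put $B_e^*=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\}$. For $\varepsilon\ge0$ and $\xi\in B_e^*$, the approximate and $\xi$-approximate solution sets are
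$$\begin{aligned}
\Pi(\varepsilon,p)&=\{x\in K(\lambda): f(x,y,\mu)+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\},\\
\Pi_\xi(\varepsilon,p)&=\{x\in K(\lambda): \xi(f(x,y,\mu))\ge-\varepsilon\ \ \forall y\in K(\lambda)\}.
\end{aligned}$$

Fix $c>0$ with $B(e,1/c)\subseteq C$. If $\xi\in B_e^*$ and $\|v\|\le1$, then $\xi(e-v/c)\ge0$. Hence
$$\|\xi\|\le c\qquad\text{for all }\xi\in B_e^*. \tag{2.1}$$

**Definition 2.1** A map $g$ is *$q.\delta$-Hölder* on a set $S$, where $q,\delta>0$, if $\|g(u)-g(v)\|\le q\|u-v\|^\delta$ for all $u,v\in S$. A $Y$-valued map $g$ is *$C$-convex* on a convex set $S$ if
$$(1-t)g(u)+tg(v)-g((1-t)u+tv)\in C\qquad(u,v\in S,\ 0\le t\le1).$$
It is *$C$-concave* if $-g$ is $C$-convex.

The next lemma is standard (compare [2, Lemma 2.6]). We include a proof.

**Lemma 2.2** *If $f(x,\cdot,\mu)$ is $C$-convex on $K(\lambda)$ for every $x\in K(\lambda)$, then*
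$$\Pi(\varepsilon,p)=\bigcup_{\xi\in B_e^*}\Pi_\xi(\varepsilon,p).$$

**Proof** Fix $x\in K(\lambda)$ and put $T=f(x,K(\lambda),\mu)+\varepsilon e$. Then $x\in\Pi(\varepsilon,p)$ means that $0\notin T+\operatorname{int}C$. This set is open, and it is convex by $C$-convexity. By the separation theorem, it omits $0$ if and only if some $\xi\in Y^*$ is strictly positive on it.

Scaling the summand from $\operatorname{int}C$ toward zero and toward infinity shows that such a $\xi$ is nonnegative on $T$ and on $C$. Being nonzero, it is then positive on $\operatorname{int}C$, so we may normalize it by $\xi(e)=1$. Conversely, any $\xi\in B_e^*$ that is nonnegative on $T$ is strictly positive on $T+\operatorname{int}C$. Finally, for $\xi\in B_e^*$, nonnegativity on $T$ means that $x\in\Pi_\xi(\varepsilon,p)$. □

## 3. Hölder continuity of approximate solution mappings

Fix $p_0=(\lambda_0,\mu_0)$ and bounded neighborhoods $U$ of $\lambda_0$ and $V$ of $\mu_0$. We use the following conditions, in which all constants and exponents are positive.

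(i) $K(\lambda)\subseteq K(\lambda')+l\|\lambda-\lambda'\|^\alpha B(0,1)$ for all $\lambda,\lambda'\in U$.

(ii) $f(\cdot,y,\mu)$ is $C$-concave on $K(\lambda)$ for all $\lambda\in U$, $y\in K(\lambda)$, and $\mu\in V$.

(iii) $f(x,y,\cdot)$ is $h.\beta$-Hölder on $V$ for all $x,y\in K(U)$.

(iv) For all $x\in K(U)$ and $\mu\in V$, the map $f(x,\cdot,\mu)$ is $q.\delta$-Hölder on $K(U)$ and $C$-convex on each $K(\lambda)$, $\lambda\in U$.

The hypotheses of [2, Theorem 3.2] imply (i)–(iv), once the neighborhoods there are shrunk to bounded ones. The added hypothesis is the following.

(v) At least one of these statements holds:

- (a) $K$ is constant on $U$.
- (b) $\delta\le1$, and there is $q'>0$ such that $f(\cdot,y,\mu)$ is $q'.\delta$-Hölder on $K(U)$ for all $y\in K(U)$ and $\mu\in V$.
- (c) $\delta\le1$, and some ball $B(a,r)$ with $r>0$ lies in every $K(\lambda)$, $\lambda\in U$.

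By (i), $K(U)$ is bounded. Fix $\rho>0$ with $\operatorname{diam}K(U)\le\rho$. For $p=(\lambda,\mu)$ and $p'=(\lambda',\mu')$, put
$$D(p,p')=\|\mu-\mu'\|^\beta+\|\lambda-\lambda'\|^{\alpha\delta}.$$

We first carry an approximate solution to another parameter, at the cost of a larger tolerance.

**Lemma 3.1** *Under* (i)–(v), *there is $m>0$ with the following property. For all $\xi\in B_e^*$, $\varepsilon\ge0$, $p,p'\in U\times V$, and $x\in\Pi_\xi(\varepsilon,p)$, there is*
$$x'\in\Pi_\xi(\varepsilon+mD(p,p'),\,p')\quad\text{with}\quad\|x'-x\|\le mD(p,p').$$

**Proof** Put $s=l\|\lambda-\lambda'\|^\alpha$. We first find $x'\in K(\lambda')$ with
$$\|x'-x\|\le m_0s^\delta,\qquad \xi(f(x',y,\mu))\ge-\varepsilon-m_0s^\delta\quad\forall y\in K(\lambda), \tag{3.1}$$
where $m_0\ge0$ is independent of $\xi,\varepsilon,p,p',x$.

If (a) holds or $s=0$, take $x'=x$. Otherwise $\delta\le1$, so $s\le\sigma s^\delta$ with $\sigma=(l(\operatorname{diam}U)^\alpha)^{1-\delta}$. By (i), choose $u\in K(\lambda')$ with $\|u-x\|\le s$.

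Under (b), take $x'=u$. By (2.1), (3.1) holds with $m_0=\max\{\sigma,cq'\}$.

Under (c), put $\tau=s/(s+r)$ and take
$$x'=(1-\tau)x+\tau a=(1-\tau)u+\tau\Big(a+\frac rs(x-u)\Big).$$
The second expression shows that $x'\in K(\lambda')$. By (iii) and (iv), $\|f(a,\cdot,\cdot)\|$ is bounded on $K(U)\times V$, say by $b$. The first expression and (ii) give $\|x'-x\|\le\tau\rho$ and $\xi(f(x',y,\mu))\ge-\varepsilon-\tau cb$ for $y\in K(\lambda)$. Since $\tau\le\sigma s^\delta/r$, (3.1) holds with $m_0=\sigma\max\{\rho,cb\}/r$.

Now let $y'\in K(\lambda')$, and use (i) to choose $y\in K(\lambda)$ with $\|y-y'\|\le s$. By (2.1), (iii), (iv), and (3.1),
$$\xi(f(x',y',\mu'))\ge\xi(f(x',y,\mu))-cqs^\delta-ch\|\mu-\mu'\|^\beta\ge-\varepsilon-mD(p,p'),$$
where $m=\max\{ch,(m_0+cq)l^\delta\}$. Also $\|x'-x\|\le m_0s^\delta\le mD(p,p')$. □

One convex combination now restores the tolerance.

**Theorem 3.2** *Assume* (i)–(v), *and suppose that $\Pi_\xi(\varepsilon,p_0)\ne\emptyset$ for all $\xi\in B_e^*$ and $\varepsilon>0$. Then, for each $\bar\varepsilon>0$, the set*
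$$W=\{p\in U\times V:\ \Pi_\xi(\bar\varepsilon/2,p)\neq\emptyset\ \ \forall\xi\in B_e^*\}$$
*is a neighborhood of $p_0$. For all $\varepsilon_1,\varepsilon_2\ge\bar\varepsilon$ and $p_i=(\lambda_i,\mu_i)\in W$, $i=1,2$,*
$$H(\Pi(\varepsilon_1,p_1),\Pi(\varepsilon_2,p_2))\le k_1|\varepsilon_1-\varepsilon_2|+k_2\|\mu_1-\mu_2\|^\beta+k_3\|\lambda_1-\lambda_2\|^{\alpha\delta}, \tag{3.2}$$
*where $k_1=2\rho/\bar\varepsilon$ and $k_2=k_3=m(1+k_1)$, with $m$ from Lemma 3.1. Each $\Pi_\xi$ satisfies the same estimate.*

**Proof** Lemma 3.1, applied to a point of $\Pi_\xi(\bar\varepsilon/4,p_0)$ for each $\xi$, shows that $W$ contains every $p\in U\times V$ with $mD(p_0,p)\le\bar\varepsilon/4$. So $W$ is a neighborhood of $p_0$.

Write $D=D(p_1,p_2)$ and $\eta=|\varepsilon_1-\varepsilon_2|+mD$. Let $\xi\in B_e^*$ and $x\in\Pi_\xi(\varepsilon_1,p_1)$. Lemma 3.1 gives $x'\in\Pi_\xi(\varepsilon_2+\eta,p_2)$ with $\|x'-x\|\le mD$. Since $p_2\in W$ and $\varepsilon_2\ge\bar\varepsilon$, there is also $z\in\Pi_\xi(\varepsilon_2-\bar\varepsilon/2,p_2)$. Put
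$$t=\frac{\eta}{\eta+\bar\varepsilon/2},\qquad w=(1-t)x'+tz\in K(\lambda_2).$$
By (ii), for every $y\in K(\lambda_2)$,
$$\xi(f(w,y,\mu_2))\ge-(1-t)(\varepsilon_2+\eta)-t(\varepsilon_2-\bar\varepsilon/2)=-\varepsilon_2.$$
Thus $w\in\Pi_\xi(\varepsilon_2,p_2)$, and
$$\|w-x\|\le mD+t\rho\le mD+k_1\eta.$$
The last expression is the right side of (3.2). Exchanging the indices proves the estimate for $\Pi_\xi$. The bound does not depend on $\xi$, so it passes to the unions over $\xi$. By Lemma 2.2, these unions are the sets $\Pi(\varepsilon_i,p_i)$. □

**Remark 3.3** Step 3 of the proof of [2, Theorem 3.1] asserts that
$$\Pi_\xi(\varepsilon-r',\lambda_1,\mu)\subseteq\Pi_\xi(\varepsilon,\lambda_2,\mu),\qquad r'=ql^\delta\|\lambda_1-\lambda_2\|^{\alpha\delta},$$
whenever $\varepsilon\ge\max\{\bar\varepsilon,r'\}$. The defining inequalities are checked there, but membership in $K(\lambda_2)$ is not. By (iv), each point of $K(\lambda_1)$ belongs to the left side once $\varepsilon$ is large. The assertion therefore forces $K(\lambda_1)\subseteq K(\lambda_2)$, and equality follows by symmetry. So it is valid only when $K$ is constant near $\lambda_0$, which is case (a).

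The next example shows that the gap cannot be closed without a further hypothesis.

**Example 3.4** Let $X=\mathbb R^2$, $Y=\Lambda=M=\mathbb R$, $C=\mathbb R_+$, and $e=1$, so that $B_e^*$ consists of the identity. Let $p_0=(0,0)$, $U=V=[-1,1]$, and $A=[0,1]\times\mathbb R_+$. Writing $x=(x_1,x_2)$, put
$$K(\lambda)=[0,1]\times\{|\lambda|\},\qquad f(x,y,\mu)=\sqrt{x_2}-x_1.$$
The map $K$ is Lipschitz with compact convex values. The function $f$ is continuous and concave in $x$ on $K(U)=[0,1]^2$, and it does not depend on $y$ or $\mu$. The point $(0,|\lambda|)$ is an exact solution for every parameter. Hence all hypotheses of [2, Theorems 3.1 and 3.2] hold with $\alpha=\beta=\delta=1$.

However, for $|\lambda|\le1/4$,
$$\Pi(\tfrac12,\lambda,0)=\big[0,\tfrac12+\sqrt{|\lambda|}\,\big]\times\{|\lambda|\}.$$
Thus $H(\Pi(\frac12,\lambda,0),\Pi(\frac12,0,0))\ge\sqrt{|\lambda|}$, and no bound $k_3|\lambda|$ holds near $0$. Both theorems are therefore false as printed.

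Even continuity can fail, and the customary assumptions that $f$ is monotone and vanishes on the diagonal do not prevent this.

**Example 3.5** Keep the data of Example 3.4 except for $f$. Let $\omega(0)=0$ and $\omega(v)=1$ for $v>0$, so that $\omega$ is concave on $\mathbb R_+$. With $v_+=\max\{v,0\}$, put
$$f(x,y,\mu)=y_1^2-x_1^2-\big(x_1-y_1-\omega(x_2)\big)_+^2.$$
Then $f(x,x,\mu)=0$ and $f(x,y,\mu)+f(y,x,\mu)\le0$. Since $v\mapsto v_+^2$ is convex and nondecreasing, $f$ is concave in $x$.

The derivative of $f$ in $y_1$ is $2\max\{y_1,\,x_1-\omega(x_2)\}$, which is nondecreasing in $y_1$ and lies in $[0,2]$. So $f$ is convex and $2$-Lipschitz in $y$, and it is smallest at $y_1=0$. Again $(0,|\lambda|)$ is an exact solution, and all hypotheses of [2, Theorem 3.2] hold. Yet
$$\Pi(\tfrac12,0,0)=[0,\tfrac12]\times\{0\},\qquad \Pi(\tfrac12,\lambda,0)=[0,\tfrac1{\sqrt2}]\times\{|\lambda|\}\quad(\lambda\ne0).$$

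Finally, the restriction $\delta\le1$ cannot be removed from (b) or (c).

**Example 3.6** Let $X=A=\Lambda=\mathbb R$, $\lambda_0=0$, $U=[-\frac12,\frac12]$, $K(\lambda)=[\lambda-1,\lambda+1]$, and $f=0$. Conditions (i)–(iv) hold with $\alpha=1$ and $\delta=2$. So do (b) and (c), apart from the restriction on $\delta$. But $\Pi(\varepsilon,\lambda,\mu)=K(\lambda)$ and $H(K(\lambda),K(0))=|\lambda|$, which is not $O(|\lambda|^2)$ as $\lambda\to0$.

## 4. Applications

We keep the bounded neighborhoods $U$ and $V$ of Section 3.

### 4.1. Vector optimization problems

Let $g:A\times M\to Y$ and $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$. For $\delta\le1$, alternative (b) now follows from (iv). We thus recover the estimate of [2, Corollary 4.1], with no solvability assumption.

**Corollary 4.1** *Assume* (i) *and let $0<\delta\le1$. Suppose that, for every $\mu\in V$, the map $g(\cdot,\mu)$ is $q.\delta$-Hölder on $K(U)$ and $C$-convex on each $K(\lambda)$, $\lambda\in U$. Suppose also that $g(x,\cdot)$ is $h.\beta$-Hölder on $V$ for every $x\in K(U)$. Then, for each $\bar\varepsilon>0$, estimate* (3.2) *holds on all of $[\bar\varepsilon,\infty)\times U\times V$.*

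**Proof** Conditions (ii)–(iv) and (b) hold, with $2h$ in place of $h$ and $q'=q$. For $p\in U\times V$ and $\xi\in B_e^*$, the Hölder function $\xi(g(\cdot,\mu))$ is bounded below on the bounded set $K(\lambda)$. It therefore has $\varepsilon$-minimizers for every $\varepsilon>0$, and these form $\Pi_\xi(\varepsilon,p)$. Theorem 3.2 applies with $W=U\times V$. □

### 4.2. Vector variational inequalities

Let $\phi$ map $A\times M$ into the space of bounded linear operators from $X$ to $Y$, and let $f(x,y,\mu)=\langle\phi(x,\mu),y-x\rangle$. Recall that $\phi(\cdot,\mu)$ is *monotone* on a set if $\langle\phi(u,\mu)-\phi(v,\mu),u-v\rangle\in C$ for all $u,v$ in it. Unlike [2, Corollary 4.4], the next statement assumes a Lipschitz condition in $x$ and approximate solvability for every $\xi$.

**Corollary 4.2** *Assume* (i), *and let $\Pi_\xi(\varepsilon,p_0)\ne\emptyset$ for all $\xi\in B_e^*$ and $\varepsilon>0$. Suppose that, for every $\mu\in V$, the map $\phi(\cdot,\mu)$ is affine and monotone on each $K(\lambda)$, $\lambda\in U$, and is $L$-Lipschitz and bounded in norm by $q$ on $K(U)$. Suppose also that $\phi(x,\cdot)$ is $h.\beta$-Hölder on $V$ for every $x\in K(U)$. Then the conclusion of Theorem 3.2 holds with $\delta=1$.*

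**Proof** As in [2], condition (ii) follows from the identity
$$f((1-t)u+tv,y,\mu)-(1-t)f(u,y,\mu)-tf(v,y,\mu)=t(1-t)\langle\phi(u,\mu)-\phi(v,\mu),u-v\rangle.$$
Moreover, $f$ is $(h\rho).\beta$-Hölder in $\mu$, affine and $q$-Lipschitz in $y$, and $(L\rho+q)$-Lipschitz in $x$. These facts give (iii), (iv), and (b). □
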